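\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\logit}{logit}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Wt}{W_{\mathrm{tan}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Two-Action Proof of the Sharp Spectral Threshold\\ for Logit Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a softmax feedback system, a distribution over actions generates the payoffs to which it responds. Wang (2026) proved that an affine system of this kind has a unique, globally attracting fixed point when
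\[
    \beta\|\Pi W\Pi\|_{\T\to\T}<2,
\]
and that a model with two actions rules out any larger constant. The existing proofs compute the Jacobian of softmax, bound its operator norm, and integrate along a segment.

We give a proof with none of these steps. To compare two softmax distributions, merge the actions that gain probability into one action and the rest into another. The normalizing constants cancel from the odds, and what remains is the inequality $s(1-s)\le1/4$. The argument takes a few lines and yields the full theorem with the same rates. The same merge gives the symmetric and product-simplex thresholds.
\end{abstract}

\section{Introduction}

\subsection{Softmax feedback and the constant-two theorem}

Agents who choose by softmax react gently to payoffs when noise is high and sharply when it is low. If their choices also determine the payoffs, a sharp reaction can sustain several equilibria. Quantal-response equilibrium \cite{mckelvey} and logit population dynamics \cite{sandholm} both lead to the problem of deciding how much noise excludes this.

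The basic model is the equation
\begin{equation}
    x=F_\beta(x):=\sigma\bigl(\beta(Wx+b)\bigr),
    \qquad
    \sigma(z)_i=\frac{e^{z_i}}{\sum_j e^{z_j}},
\label{eq:model}
\end{equation}
for a probability vector $x$. Let $\Pi$ be the orthogonal projection onto the space $\T$ of zero-sum vectors. The main theorem of Wang \cite{wang} says that $F_\beta$ is a Euclidean contraction if $\beta\|\Pi W\Pi\|_{\T\to\T}<2$, and that both discrete and continuous logit dynamics then converge exponentially.

\subsection{From a sharp threshold to a question about its proof}

The constant $2$ holds in every dimension and is already optimal with two actions. This suggests two questions.

\medskip
\noindent\textbf{Question 1: The role of two actions.}
Can the two-action model, which shows that the theorem is sharp, also be used to prove it?

\medskip
\noindent\textbf{Question 2: The role of matrix analysis.}
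With two actions, everything depends on the slope of one scalar function. Does the general case need anything more?

\subsection{The Jacobian proofs and what they require}

The substance of the theorem is that softmax is $1/2$-Lipschitz. Every earlier proof of this fact that we know has three stages. It computes the Jacobian $D\sigma=\Diag(p)-pp^\top$, where $p=\sigma(z)$. It bounds the operator norm of this matrix by $1/2$. It then passes from derivatives to finite differences by the mean value inequality for vector-valued maps.

For the middle stage, Wang writes the quadratic form as a variance and applies Popoviciu's inequality. The shortest version we know observes instead that the absolute row sums are $2p_i(1-p_i)$, and then invokes Gershgorin's theorem and symmetry \cite[Appendix~F.7]{zhang}, or norm interpolation \cite{nair}. That version is our point of comparison.

\subsection{Our answer: merge the actions into two}

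We compare two softmax distributions directly. Their difference is a transfer of some mass $\delta$ from the losing actions to the winning ones. Such a transfer raises the log-odds of the winners by at least $4\delta$. A payoff change $u$ can raise the log-odds of any set by at most $\max u-\min u$. Hence
\[
    4\delta\le\max u-\min u,
\]
and expressing the two sides in Euclidean norms gives the constant $1/2$.

\subsection{Contributions and organization}

The contribution is a proof. The results of Section~\ref{sec:results} are Wang's, and the merging device comes from the textbook proof of Pinsker's inequality. Section~\ref{sec:related} attributes each ingredient.

\paragraph{An elementary proof of tangent contraction.}
We prove the main theorem without a Jacobian, an eigenvalue estimate, or a local-to-global step. Beyond one-variable calculus, we use only Banach's fixed-point theorem and the existence and uniqueness of solutions of a Lipschitz ODE.

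\paragraph{One reduction for all the thresholds.}
The product-simplex theorem follows by summing over blocks. The symmetric theorems, which have a separate Hessian proof in \cite{wang}, follow by applying Jensen's inequality to the same two groups of actions.

\medskip
Section~\ref{sec:settings} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} explains the argument. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of the main theorem.

\section{Settings}
\label{sec:settings}

\subsection{Single-simplex systems and tangent projection}

Fix $n\ge2$, $W\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $\beta>0$. Following \cite{wang}, write
\[
    \Delta=\{x\in\mathbb R^n_{\ge0}:\mathbf 1^\top x=1\},
    \quad
    \T=\mathbf 1^\perp,
    \quad
    \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,
    \quad
    \Wt=\Pi W\Pi|_{\T}.
\]
Since $z$ and $\Pi z$ differ by a multiple of $\mathbf 1$, we have $\sigma(z)=\sigma(\Pi z)$.

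\subsection{Product-simplex systems}

With $m$ populations, the state $x=(x^1,\dots,x^m)$ ranges over $\X=\Delta_1\times\dots\times\Delta_m$. Population $a$ has inverse temperature $\beta_a>0$ and response
\begin{equation}
    F^a(x)=\sigma\bigl(\beta_a(Wx+b)^a\bigr).
\label{eq:product}
\end{equation}
In this setting $\T$ consists of the vectors that sum to zero on each block, $\Pi$ is the orthogonal projection onto $\T$, and $B_\beta$ multiplies block $a$ by $\beta_a$.

\subsection{The softmax lemma}

The following inequality is known \cite{nair}. Its proof in Appendix~\ref{app:lemma} is where our argument departs from earlier ones.

\begin{lemma}[Softmax halves distances]
\label{lem:half}
For all $z,z'\in\mathbb R^n$,
\[
    \|\sigma(z)-\sigma(z')\|_2\le\tfrac12\|z-z'\|_2 .
\]
\end{lemma}

\section{Main results}
\label{sec:results}

\subsection{Arbitrary interactions: the main theorem}

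\begin{theorem}[Contraction and dynamics; {\cite[Section~3.1]{wang}}]
\label{thm:main}
Assume $q:=\frac\beta2\|\Wt\|_2<1$. Then
\[
    \|F_\beta(x)-F_\beta(y)\|_2\le q\|x-y\|_2
    \qquad\text{for all }x,y\in\Delta,
\]
and $F_\beta$ has exactly one fixed point $x^\star\in\Delta$. From any $x^0\in\Delta$, the iterates $x^{k+1}=F_\beta(x^k)$ obey
\[
    \|x^k-x^\star\|_2\le q^k\|x^0-x^\star\|_2,
    \qquad
    \|x^k-x^\star\|_2\le\frac{\|x^{k+1}-x^k\|_2}{1-q}.
\]
From any $x(0)\in\Delta$, the solution of $\dot x=F_\beta(x)-x$ stays in $\Delta$ and obeys
\[
    \|x(t)-x^\star\|_2\le e^{-(1-q)t}\|x(0)-x^\star\|_2
    \qquad\text{for all }t\ge0.
\]
\end{theorem}

\subsection{Product simplices and symmetric interactions: the companion theorems}

\begin{theorem}[Block contraction; {\cite[Section~3.3]{wang}}]
\label{thm:product}
If $q:=\frac12\|B_\beta\Pi W\Pi\|_{\T\to\T}<1$, then every conclusion of Theorem~\ref{thm:main} holds for the map \eqref{eq:product} on $\X$.
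\end{theorem}

\begin{theorem}[Symmetric threshold; {\cite[Sections~3.2 and~3.3]{wang}}]
\label{thm:symmetric}
Assume that $W=W^\top$ and $\kappa:=\lambda_{\max}\bigl(B_\beta^{1/2}\Pi W\Pi B_\beta^{1/2}|_{\T}\bigr)<2$. With $H(p)=-\sum_ip_i\log p_i$, the potential
\[
    \Psi(x)=\sum_{a=1}^m\frac{H(x^a)}{\beta_a}+\frac12x^\top Wx+b^\top x
\]
is strictly concave on $\X$. Its maximizer has positive coordinates and is the only fixed point of \eqref{eq:product}.
\end{theorem}

Taking $m=1$ gives the single-simplex condition $\beta\lambda_{\max}(\Wt)<2$.

\subsection{Sharpness: the two-action pitchfork}

\begin{proposition}[The constant cannot be increased; {\cite[Section~3.4]{wang}}]
\label{prop:sharp}
Let $W=\left(\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right)$ and $b=0$. Then $\Wt$ is the identity on $\T$, and $F_\beta$ has exactly one fixed point if $\beta\le2$ and exactly three if $\beta>2$.
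\end{proposition}

\section{Why two actions suffice: technical overview}
\label{sec:overview}

Suppose a payoff change $u$ moves the softmax distribution from $r$ to $p$. Let the actions that gain probability have total mass $R$ before the change and $P$ after it. With $\logit s=\log\frac{s}{1-s}$, the proof of Lemma~\ref{lem:half} is the chain
\[
    2\sqrt2\,\|p-r\|_2
    \;\le\;4(P-R)
    \;\le\;\logit P-\logit R
    \;\le\;\max u-\min u
    \;\le\;\sqrt2\,\|u\|_2 .
\]
The first step says that spreading a transfer over many coordinates only shortens it. The second says that $\logit$ has slope at least $4$. The third holds because odds are a ratio of two sums of exponentials. The fourth discards all but two coordinates of $u$.

With two actions and $u\in\T$, the first, third, and fourth steps are equalities. The second becomes tight as $P,R\to1/2$, which is the state where the pitchfork occurs. Further actions can only add slack, so the two-action constant is valid in every dimension.

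The earlier proofs are also short. The saving is mainly in what the reader must compute or already know, as Table~\ref{tab:compare} records.

\begin{table}[ht]
\centering
\small
\caption{\textbf{What is needed to reach the contraction estimate.}}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Variance proof \cite{wang} & Row-sum proof \cite{nair,zhang} & This paper\\
\midrule
Derivative & $n\times n$ Jacobian & $n\times n$ Jacobian & slope of $\logit$\\
Source of the constant & Popoviciu's inequality & $s(1-s)\le1/4$ & $s(1-s)\le1/4$\\
Operator-norm bound & Rayleigh quotient & Gershgorin or interpolation & none\\
Local to global in $\mathbb R^n$ & segment integral & mean value inequality & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

\subsection{The logit threshold and softmax sensitivity}

The closest work is \cite{wang}. The two norm comparisons at the ends of our chain both occur there, one in the covariance bound and the other in the entropy-curvature bound. Our passages from contraction to convergence and from concavity to uniqueness are standard and follow that paper with small changes, as does the pitchfork calculation.

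The matrix bound behind the constant $1/2$ goes back at least to B\"ohning \cite{bohning}. Nair \cite{nair} proves Lemma~\ref{lem:half} in all $\ell_p$ norms. He also records the cocoercivity inequality \eqref{eq:monotone} below, sharpening a result of Gao and Pavel \cite{gao}. Recent proofs of the lemma, such as \cite[Appendix~F.7]{zhang} and \cite[Lemma~A.2]{nguyen}, also go through the Jacobian.

\subsection{Odds, total variation, and two-point reductions}

Merging coordinates by the sign of $p_i-r_i$ is the usual way to reduce Pinsker's inequality to two points \cite[Section~11.6]{cover}, and our proof of \eqref{eq:monotone} is the symmetrized form of that argument. The bound \eqref{eq:odds} on the odds of an event appears in Chan and Darwiche \cite{chan}. The estimate $4\delta\le\max u-\min u$ is also known: it is the linearization of the sharp bound $\delta\le\tanh\bigl((\max u-\min u)/4\bigr)$ of Cohen and Fausti \cite[Theorem~5.1]{cohen}, which is used for softmax in \cite{somasundaram,wu}.

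What we add is the observation that this elementary total-variation argument loses nothing on conversion to Euclidean norms, and so proves the sharp spectral theorem. We do not know of an earlier proof by this route. None of the cited inequalities is assumed below.

\section{Conclusion}

The two-action model accounts for both halves of the sharp threshold. Its pitchfork shows that the constant is at most $2$. Merging winners and losers reduces any comparison of two softmax responses to two actions, and shows that the constant is at least $2$.

\appendix

\paragraph{Appendix roadmap.}
Appendices~\ref{app:lemma} and~\ref{app:main} prove the main theorem and use nothing that comes after them. Appendix~\ref{app:companions} proves the companion theorems, Appendix~\ref{app:sharp} proves sharpness, and Appendix~\ref{app:norms} gives a by-product for other norms.

\section{Proof of the softmax lemma}
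\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Put $p=\sigma(z)$, $r=\sigma(z')$, and $u=z-z'$. We may assume $p\ne r$. Let
\[
    A=\{i:p_i>r_i\},
    \qquad
    P=\sum_{i\in A}p_i,
    \qquad
    R=\sum_{i\in A}r_i,
    \qquad
    \delta=P-R,
\]
so that $0<R<P<1$. The numbers $|p_i-r_i|$ sum to $\delta$ on $A$ and to $\delta$ off $A$. Hence
\begin{equation}
    \|p-r\|_2^2\le2\delta^2 .
\label{eq:mass}
\end{equation}
The normalizing constants cancel from the odds of $A$:
\begin{equation}
    \frac{P}{1-P}
    =\frac{\sum_{i\in A}e^{z'_i+u_i}}{\sum_{i\notin A}e^{z'_i+u_i}}
    \le e^{\max u-\min u}\,\frac{R}{1-R}.
\label{eq:odds}
\end{equation}
The function $\logit s=\log\frac s{1-s}$ has slope $\frac1{s(1-s)}\ge4$, so
\begin{equation}
    4\delta\le\logit P-\logit R\le\max u-\min u .
\label{eq:slope}
\end{equation}
Finally, $\max u-\min u\le\sqrt2\|u\|_2$ because $(u_i-u_j)^2\le2(u_i^2+u_j^2)$. Therefore $\|p-r\|_2\le\sqrt2\,\delta\le\frac12\|u\|_2$.
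\end{proof}

\section{Proof for single-simplex general interactions}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $F_\beta(x)=\sigma(\beta\Pi(Wx+b))$, and $x-y\in\T$ for $x,y\in\Delta$. By Lemma~\ref{lem:half},
\[
    \|F_\beta(x)-F_\beta(y)\|_2\le\tfrac\beta2\|\Pi W(x-y)\|_2\le q\|x-y\|_2 .
\]
Banach's theorem gives the unique fixed point and the first bound on the iterates. The second follows from
$\|x^k-x^\star\|_2\le\|x^k-x^{k+1}\|_2+q\|x^k-x^\star\|_2$.

By the lemma, $F_\beta$ is Lipschitz on all of $\mathbb R^n$, so the ODE has a unique global solution. It stays in $\Delta$ because $x(t)=e^{-t}x(0)+\int_0^te^{s-t}F_\beta(x(s))\,ds$ is an average of points of $\Delta$. For $v=x(t)-x^\star$,
\[
    \tfrac12\tfrac{d}{dt}\|v\|_2^2
    =\langle v,F_\beta(x(t))-F_\beta(x^\star)\rangle-\|v\|_2^2
    \le-(1-q)\|v\|_2^2 .
\]
Thus $e^{2(1-q)t}\|v\|_2^2$ is nonincreasing, which gives the stated rate.
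\end{proof}

\section{Proofs for product simplices and symmetric interactions}
\label{app:companions}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Apply Lemma~\ref{lem:half} to the projected payoffs in each block, square, and add. For $x,y\in\X$ this gives
\[
    \|F(x)-F(y)\|_2\le\tfrac12\|B_\beta\Pi W(x-y)\|_2\le q\|x-y\|_2 .
\]
The rest of Appendix~\ref{app:main} applies with the compact convex set $\X$ in place of $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Let $p\ne r$ be positive probability vectors. They are the softmax images of $\log p$ and $\log r$, so we may use $A,P,R,\delta$ from Appendix~\ref{app:lemma}. The function $\phi(s)=(s-1)\log s$ is convex. Jensen's inequality on $A$ and on its complement, followed by \eqref{eq:slope} and \eqref{eq:mass}, gives
\begin{equation}
\begin{aligned}
    \langle p-r,\log p-\log r\rangle
    =\sum_ir_i\,\phi\Bigl(\frac{p_i}{r_i}\Bigr)
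    &\ge R\,\phi\Bigl(\frac PR\Bigr)+(1-R)\,\phi\Bigl(\frac{1-P}{1-R}\Bigr)\\
    &=\delta(\logit P-\logit R)\ge4\delta^2\ge2\|p-r\|_2^2 .
\end{aligned}
\label{eq:monotone}
\end{equation}
The resulting inequality is trivial for $p=r$.

At a point of $\X$ with positive coordinates,
\begin{equation}
    \nabla\Psi(x)=Wx+b-B_\beta^{-1}(\mathbf 1+\log x).
\label{eq:gradient}
\end{equation}
For two such points $x,y$, applying \eqref{eq:monotone} in each block and the definition of $\kappa$ to $B_\beta^{-1/2}(x-y)\in\T$ yields
\[
    \langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle
    \le-(2-\kappa)\|B_\beta^{-1/2}(x-y)\|_2^2 .
\]
So $\Psi(x)+(1-\kappa/2)\|B_\beta^{-1/2}x\|_2^2$ is concave on the relative interior of $\X$, and by continuity on all of $\X$. As $\kappa<2$, the potential $\Psi$ is strictly concave and has exactly one maximizer on this compact set.

The maximizer has no zero coordinate: moving mass $\varepsilon$ to such a coordinate within its block $a$ would change $\Psi$ by $\beta_a^{-1}\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, which is positive for small $\varepsilon$. Fixed points also have no zero coordinate. By concavity, a point with positive coordinates maximizes $\Psi$ exactly when \eqref{eq:gradient} is constant on each block. Exponentiating and normalizing shows that this condition is equivalent to $x=F(x)$.
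\end{proof}

\section{Proof of sharpness}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The vector $(1,-1)^\top$ spans $\T$ and is fixed by $W$. Put $s=x_1-x_2\in[-1,1]$. Then $(Wx)_1-(Wx)_2=s$, so fixed points correspond to zeros of the odd function $g(s)=\tanh(\beta s/2)-s$. On $[0,1]$ this function is strictly concave, with $g(0)=0$, $g'(0)=\beta/2-1$, and $g(1)<0$. It therefore has no positive zero if $\beta\le2$ and exactly one if $\beta>2$.
\end{proof}

\section{A consequence for other norms}
\label{app:norms}

Inequality \eqref{eq:slope} does not involve the Euclidean norm. It also gives the following statement, which contains the $\ell_p$ Lipschitz bounds of \cite{nair} and needs no interpolation.

\begin{corollary}[Permutation-invariant norms]
If a norm $N$ on $\mathbb R^n$ is invariant under permutations of the coordinates, then $N(\sigma(z)-\sigma(z'))\le\frac12N(z-z')$ for all $z,z'\in\mathbb R^n$.
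\end{corollary}

\begin{proof}
Keep the notation of Appendix~\ref{app:lemma}, with $p\ne r$. All vectors $e_i-e_j$ with $i\ne j$ have the same norm $c$. In the identity
\[
    p-r=\sum_{i\in A,\;j\notin A}\frac{(p_i-r_i)(r_j-p_j)}{\delta}\,(e_i-e_j),
\]
the coefficients are nonnegative and sum to $\delta$, so $N(p-r)\le c\delta$. Let $\tilde u$ be $u$ with a largest and a smallest coordinate exchanged. By \eqref{eq:slope},
\[
    4c\delta\le c(\max u-\min u)=N(u-\tilde u)\le2N(u).\qedhere
\]
\end{proof}

\end{document}
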